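# How random must the rewards be? A sharp condition for decentralized network dynamic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-horizon decision problems on bounded-degree networks. Random rewards are revealed period by period, independently across periods, and decisions interact along edges and between consecutive periods. Gan, Kanoria and Zhang showed that local algorithms are near-optimal when interactions are weak and node reward differences have a bounded density. We determine how far the density assumption can be relaxed.

Suppose that a reward difference lies in any interval of length $\delta$ with conditional probability at most $\omega(\delta)$, where $\omega$ is concave. Sufficiently weak interactions guarantee near-optimal local algorithms if and only if a Bruno-type series in $\omega$ converges. If it diverges, as it does for $\omega(\delta)=\delta^\theta$ with $0<\theta<1$, then at every positive interaction strength there are degree-3 networks with two actions and a fixed horizon on which every algorithm of radius at most $\frac14\log_2|V|$ loses a constant per node and period. The optimal value is then also NP-hard to approximate. The loss constant and the horizon depend on $\omega$ and on the interaction strength. If the series converges and interactions are weak enough, radius $O(\log(1/\epsilon))$ gives loss $\epsilon$ for every horizon. On graphs of polynomial growth, with $\omega(\delta)=\delta^\theta$ and weak interactions, radius $O((\log\frac1\epsilon)^{1/\log_2(1+\theta)})$ suffices, and this order is necessary on paths.

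## 1. Introduction

Random rewards often make a network problem local. If most nodes strongly prefer one action, the undecided nodes form small clusters, and each cluster can be solved separately. In a static problem this argument needs anti-concentration at only one scale, that of the interactions.

Gan, Kanoria and Zhang [7] established locality for a dynamic problem in which future rewards are unknown. They assume a bounded density, which is anti-concentration at every scale. They also point out that value-to-go functions couple nodes that are not adjacent, an effect they call *interaction-at-a-distance*. This suggests the following question:

*Is fine-scale randomness really needed to control interaction-at-a-distance, and if so, exactly how much?*

**Contribution.** Our main result is a lower bound (Theorem 3). Replacing the bounded density by a Hölder bound with any exponent below one destroys locality, however weak the interactions are. The bound holds even for algorithms that know the whole graph and all reward distributions. The same networks would be exponentially local if the future were known.

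The construction works whenever the series $\mathcal B(\omega)$ in (3) diverges. We prove that it cannot be extended: when the series converges, a guarantee of the form given in [7] holds for weak enough interactions (Theorem 4). Finally, we find the exact order of the worst-case radius for Hölder rewards and weak interactions on graphs of polynomial growth (Theorem 5). It is larger than logarithmic even on a path.

**Related work.** The closest results are those of [7] and their static predecessor [5]. The lower bound in [7, Appendix H] is static, uses interactions too strong for the positive result there, and applies to algorithms that treat the two actions symmetrically. Ours uses a mechanism that requires uncertainty about the future. Appendix A discusses other work and the sources of our tools.

**Notation and terminology.** For a graph $G=(V,E)$, $B(v,r)$ is the ball of radius $r$ around $v$. A *spatial-temporal (ST) node* is a pair $(v,t)$. We write $[m]=\{1,\dots,m\}$ and $h(S)=\sum_{v\in S}h_v$. For $H:\mathcal A^V\to\mathbb R$, $\|\partial_vH\|$ is the largest change in $H$ caused by changing coordinate $v$. For $u\ne v$, $\|\partial_{uv}H\|$ is the largest absolute mixed second difference in coordinates $u$ and $v$.

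## 2. Model

We use the dynamic decision networks $(G,\Phi,\mathcal T,\mathcal A,x_0)$ of [7]. In period $t\in[\mathcal T]$ the rewards $\Phi_t$ are revealed. A vector $x_t\in\mathcal A^V$ is then chosen, and it earns

$$f_t(x_t;x_{t-1},\Phi_t)=\sum_{v}\Phi^v_t(x^v_t)+\sum_v\Phi^v_{t-1,t}(x^v_{t-1},x^v_t)+\sum_{uv\in E}\Phi^{u,v}_t(x^u_t,x^v_t).$$

The three sums are the node rewards, the temporal interactions and the spatial interactions. The period-$t$ interactions are together denoted by $\Phi_t^{\rm inter}$. The value-to-go is defined by $V_{\mathcal T}=0$ and

$$V_{t-1}(x)=\mathbb E\max_{y}\,[f_t(y;x,\Phi_t)+V_t(y)].\tag{1}$$

The optimal expected payoff is $\mathcal R^*=V_0(x_0)$.

Let Alg be an adaptive algorithm with expected payoff $\mathcal R({\rm Alg})$, and put $Q_t(y)=f_t(y;{\rm Alg}_{t-1},\Phi_t)+V_t(y)$. When rewards are independent across periods, telescoping (1) gives

$$\mathcal R^*-\mathcal R({\rm Alg})=\sum_{t=1}^{\mathcal T}\mathbb E\Big[\max_yQ_t(y)-Q_t({\rm Alg}_t)\Big].\tag{2}$$

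## 3. Main Results and Algorithms

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The last condition only fixes the unit of reward. The *density at scale $\delta$* is $g(\delta)=\omega(\delta)/\delta$. It is nonincreasing, and it is at least 1 on $(0,1]$. Define

$$\mathcal B(\omega)=\sum_{k\ge0}2^{-k}\log g\big(2^{-2^k}\big).\tag{3}$$

By monotonicity, $\mathcal B(\omega)<\infty$ exactly when $\int_1^\infty s^{-2}\log g(e^{-s})\,ds<\infty$.

**Assumption 1.** *For a modulus $\omega$ and constants $c,C_{\rm node}>0$:*

- *$\Phi_1,\dots,\Phi_{\mathcal T}$ are independent.*
- *Node rewards lie in $[-C_{\rm node},C_{\rm node}]$, and all interactions lie in $[-c,c]$.*
- *For all $v,t$, all actions $a\neq a'$, and every closed interval $I$,*
$$\mathbb P\big(\Phi^v_t(a)-\Phi^v_t(a')\in I\mid\Phi_t^{\rm inter},\{\Phi^u_t\}_{u\ne v}\big)\le\omega(|I|).$$

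After rescaling, the density assumption of [7] is the case $\omega(\delta)=\delta$. Put $C=2C_{\rm node}+2(d+2)c$, where $d$ bounds the degree. Then $\|\partial_vQ_t\|\le C$.

### 3.1. Main theorems

**Definition 1.** *An algorithm is $L$-local if its decision at $(v,t)$ is a function of the previous decisions in $B(v,L)$, the period-$t$ rewards in $B(v,L)$, and a random seed independent of $\Phi$.*

The seed may be shared by all nodes, and the function may depend on the whole graph and on all reward distributions. In particular, the definition covers the simulation-based algorithms of [7].

**Definition 2.** *An algorithm is an $\epsilon$-approximation if $\mathcal R^*-\mathcal R({\rm Alg})\le\epsilon|V|\mathcal T$.*

Call a network *$(\omega,c)$-elementary* if it has degree at most 3, two actions, mutually independent node rewards and deterministic interactions, and it satisfies Assumption 1 with $C_{\rm node}=3$. Its reward distributions and interactions may vary with the node and the period.

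**Theorem 3.** *Let $\mathcal B(\omega)=\infty$ and $c>0$. There are a horizon $\mathcal T$ and a constant $\epsilon_0>0$, depending only on $\omega$ and $c$, such that:*

*(a) There are arbitrarily large $(\omega,c)$-elementary networks with horizon $\mathcal T$ on which no $L$-local algorithm with $L\le\frac14\log_2|V|$ is an $\epsilon_0$-approximation.*

*(b) It is NP-hard to compute $\mathcal R^*$ within $\epsilon_0|V|\mathcal T$ on $(\omega,c)$-elementary networks with horizon $\mathcal T$.*

*If $\omega(\delta)=\delta^\theta$ with $0<\theta<1$, one can take $\mathcal T=O_\theta(\log\log\frac1c)$ as $c\to0$.*

**Theorem 4.** *Let $\mathcal B(\omega)<\infty$ and $d,q\ge2$. There is $c_0=c_0(\omega,d,q)>0$ with the following property. Consider any network of degree at most $d$, with at most $q$ actions, that satisfies Assumption 1 with $c\le c_0$. For every $\epsilon\in(0,C)$, Algorithm 1 with $L=\lceil\log_2(C/\epsilon)\rceil$ is an $\epsilon$-approximation.*

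**Theorem 5.** *Let $\omega(\delta)=\delta^\theta$ with $0<\theta<1$, and let $\gamma=\log_2(1+\theta)$.*

*(a) Suppose that $|B(v,r)|\le(1+r)^\kappa$ for all $v,r$, that there are at most $q$ actions, and that Assumption 1 holds with $c$ at most a positive constant $c_0(\theta,\kappa,q)$. For $0<\epsilon\le C/2$, Algorithm 1 is an $\epsilon$-approximation with some $L=O_{\theta,\kappa}((\log\frac C\epsilon)^{1/\gamma})$.*

*(b) For every $c>0$ and every sufficiently small $\epsilon$, there is an $(\omega,c)$-elementary network on a path on which every $L$-local $\epsilon$-approximation has $L=\Omega_{\theta,c}((\log\frac1\epsilon)^{1/\gamma})$. Its length and horizon depend on $\epsilon$.*

### 3.2. Local Algorithm

The upper bounds use a version of the truncation algorithm of [7]. Since our subject is locality, we compute the expectations in each local problem exactly.

**Algorithm 1.** At each $(v,t)$:

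1. Restrict the network to $B(v,L)$ and to periods $t,\dots,\min(t+L,\mathcal T)$.
2. Compute the value-to-go of the restricted network by (1).
3. Given ${\rm Alg}_{t-1}$ and $\Phi_t$ on the ball, find an optimal period-$t$ vector for the restricted network and output its coordinate $v$.

Ties are broken lexicographically throughout.

## 4. Examples

**Integrable densities.** Fix $s\in(1,\infty)$ and take $\theta=1-1/s$. Every reward density $\varphi$ in the proof of Theorem 3 then satisfies $\int\varphi^s\le2$ (see Appendix C.1). So no $L^s$ bound with finite $s$ can replace the $L^\infty$ bound of [7]. Our densities are bounded, but their bound is too large relative to $1/c$ for the theorem of [7] to apply.

**The borderline.** Suppose that near zero, $\omega(\delta)$ is proportional to

$$\delta\exp\Big(\frac{\log(1/\delta)}{(\log\log(1/\delta))^{a}}\Big),\qquad a>0.$$

Theorem 4 applies if $a>1$, and Theorem 3 applies if $a\le1$.

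**A known future.** No condition on the modulus is needed if all rewards are revealed in advance, or if $\mathcal T=1$. This follows from the usual percolation argument. Call an ST node *undecided* if two of its node rewards differ by at most $2(d+2)c$. Every other ST node takes its individually best action. Any $k$ given ST nodes are all undecided with probability at most $\rho^k$, where $\rho=|\mathcal A|^2\omega(4(d+2)c)$.

For small $c$ we have $(d+2)\rho\le\frac12$. An undecided path with $L$ edges then starts at a given ST node with probability at most $2^{-L}$. If there is no such path, the rewards within ST distance $L$ determine the optimal decision at that node.

## 5. Concluding Remarks

Uncertainty about the future makes locality sensitive to the fine structure of the reward distributions, and the series (3) marks the exact boundary. We have not optimized the constants. The loss $\epsilon_0$ in Theorem 3 is very small. The threshold $c_0$ in Theorem 4 depends on the number of actions, and we do not claim that it improves the threshold of [7] for bounded densities. We do not know whether Theorem 3 holds with identically distributed node rewards.

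## Appendix A. Related Literature

**Correlation decay in static networks.** Gamarnik, Goldberg and Weber [5] treat uniform and Gaussian rewards with weak interactions. They also prove hardness for randomly weighted independent sets at large degree. The percolation argument in Section 4 is standard; see [17], and [8] for random fields.

**Limits of decentralized algorithms.** For convex online problems, [10] gives lower bounds that decay exponentially in the radius. A round lower bound for distributed discounted dynamic programming appears in [15], and sufficient conditions for locality in networked Markov decision processes appear in [3]. Symmetric local rules cannot coordinate on non-amenable graphs [9]. We know of no earlier result that characterizes locality by the small-scale regularity of the rewards.

**Tools.** The series (3) has the form of Bruno's condition for small-divisor problems [2], whose sharpness in one complex dimension is due to Yoccoz [18]. Our weights in Appendix D.2 follow the same accounting of losses over dyadic scales. The graph underlying our gadget is the classical butterfly. Appendix C.4 uses the overlap-gap method of Gamarnik and Sudan [6] together with the clustering of near-codewords of expander codes [16]; see [11, 12] for related uses of codes. Appendix D combines Gale's flow theorem [4] and Shephard's tiling of zonotopes [14] with the tree sums familiar from cluster expansions.

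## Appendix B. Proof Outline

### B.1. Lower bounds

We first describe the mechanism informally. Suppose that a node is coupled to both $u$ and $v$ with strength $J$. With probability about $\omega(J)$ it is nearly indifferent, and it then couples $u$ to $v$ with strength about $J$. One period earlier, this event is seen only in expectation, as a deterministic coupling of order $J\omega(J)=J^2g(J)$.

If each node has $N$ partners, this step gives it $N^2$ partners. Up to small factors, the total coupling $S=NJ$ becomes $S^2g(J)$. Under iteration, the factors $g(J)$ overcome any initial weakness when (3) diverges. We can then simulate optimization problems that have no noise at all.

To state this, consider multilinear polynomials $P(z,b)$ of degree at most two, with integer coefficients, in $n$ Boolean *variables* $z$ and at most $n$ independent fair *coins* $b_j\in\{0,1\}$. Call $P$ *$D$-bounded* if every monomial contains a variable, and the absolute coefficients of the monomials containing any one variable or coin sum to at most $D$.

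**Proposition 6.** *Let $\mathcal B(\omega)=\infty$ and $c>0$. Let $D\ge1$ and $1/\eta\ge100$ be integers. There are constants $\mathcal T$ and $\beta>0$ such that each $D$-bounded $P$ has an associated $(\omega,c)$-elementary network, with horizon $\mathcal T$ and $\Theta(n)$ nodes, with the following properties.*

*(i) Each coin records the sign of one first-period node reward. These signs are independent of all other randomness.*

*(ii) Each first-period vector $x$ has a decoding $\bar z(x)\in[0,1]^n$. The decoding rule does not depend on the coins, and each coordinate of $x$ affects at most one coordinate of $\bar z$. Every algorithm satisfies*
$$\mathcal R^*-\mathcal R({\rm Alg})\ge\beta\Big(\mathbb E\big[\max_zP(z,b)-P(\bar z({\rm Alg}_1),b)\big]-60D\eta n\Big).$$

*(iii) If there are no coins, one can compute in polynomial time both the network and a number $R_0$ with $|\mathcal R^*-R_0-\beta\max P|\le31\beta D\eta n$.*

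### B.2. Upper bounds

We bound the interactions in $V_{t-1}$ by a sum over trees of period-$t$ interactions. It is essential that one edge of each tree contributes $J$ rather than $\omega(J)$. Otherwise even a single long-range interaction would be amplified in every period.

Consider random node rewards $\{\Phi^v\}$ on at most $q$ actions. Assume that the differences at each node satisfy the interval bound $\omega$, conditionally on the other nodes. Let ${\rm Opt}(H)=\max_x[H(x)+\sum_v\Phi^v(x^v)]$, and let $x[H]$ be the maximizer.

**Lemma 7.** *Let $H,\Psi,A:\mathcal A^V\to\mathbb R$ be deterministic, where $A$ depends only on $x^u$ and $\|\partial_uA\|\le a$. Add a root $*$ to $V$. Give the complete graph on $V\cup\{*\}$ capacities $J_{vy}\ge\|\partial_{vy}H\|$ and $J_{*v}\ge\|\partial_v\Psi\|$. In each subtree $T$ containing $*$ and $u$, mark any edge $e(T)$ of the path from $*$ to $u$. Summing over these trees, put*

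$$\Pi_u=\sum_T\prod_{e\in T}2q^2\omega(J_e),\qquad\Sigma_u=\sum_T2q^2J_{e(T)}\prod_{e\in T\setminus\{e(T)\}}2q^2\omega(J_e).$$

*Then $\mathbb P(x[H+\Psi]^u\ne x[H]^u)\le\Pi_u$, and*

$$\mathbb E\big|{\rm Opt}(H+\Psi+A)-{\rm Opt}(H+\Psi)-{\rm Opt}(H+A)+{\rm Opt}(H)\big|\le\omega(a)\Sigma_u.\tag{4}$$

## Appendix C. Proof details for the lower bounds

By decreasing $c$, we may assume that it is rational and at most $1/10$.

### C.1. A staged selection problem

A *selection problem* has $m$ stages, constants $p$ and $J_0$, and a loopless multigraph $\Gamma$ of degree at most $\Delta$ with edge signs $\sigma_e=\pm1$. Each vertex $v$ has a stage $\tau(v)$, a probability $\pi_v$, and an interval $I_v\subseteq[-\frac12,\frac12]$ with $\pi_v\le\omega(|I_v|)$. Stage $t$ proceeds as follows, with all random choices independent.

1. Each living vertex survives with probability $p$.
2. Each $v$ with $\tau(v)=t$ is *available* with probability $\pi_v$. If it is available, it offers a prize $h_v$ that is uniform on $I_v$.
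3. The planner sees these outcomes and selects some of the available vertices. It collects their prizes, and they become alive.

After stage $m$, each edge $e$ with two living endpoints pays $\sigma_eJ_0$. We also allow *coin vertices*, which become alive at stage 1 with probability $\frac12$, before the planner chooses.

**Lemma 8.** *Let $c_i=c\,8^{-i}$, $p=c_\Delta/2$ and $J_0=c_\Delta p^{2\Delta}$. Every selection problem with these constants is realized by an $(\omega,c)$-elementary network with $\Delta|V(\Gamma)|$ nodes and horizon $\mathcal T=m+1$, in the following sense.*

*On first-period vectors that encode legal selections, $Q_1$ equals the stage-1 prizes plus the optimal continuation value, up to a term independent of the selection. Any other vector is improved by correcting each illegal coordinate, using only that node's reward. If $\Gamma$ is a path, the network can instead be built on $\Gamma$ itself.*

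*Proof.* The actions are 0 and 1. Node rewards have the form $hx$, and an interaction with *coupling* $\chi$ has the form $\chi xx'$.

For $I\subseteq[-1,1]$, let ${\rm Sp}(\pi,I)$ be the law that is uniform on $I$ with probability $\pi$, and uniform on $[-3,-2]$ otherwise. An interval of length $\delta<1$ meets at most one of the two pieces. Its probability is therefore at most $\max\{\delta,\pi\min(1,\delta/|I|)\}$. By concavity, this is at most $\omega(\delta)$ when $\pi\le\omega(|I|)$. The density also satisfies $\int\varphi^s\le1+\pi^s|I|^{1-s}$, which gives the claim in Section 4.

Replace each vertex $v$ by a path $v_1,\dots,v_\Delta$. Replace each edge $uv$ by an edge $u_iv_j$, using each new node for at most one such edge. The resulting graph has degree at most 3. Assign rewards as follows.

- The ST node $(v_1,\tau(v))$ has law ${\rm Sp}(\pi_v,I_v-r_v)$, where $r_v\in[0,c]$ is defined below. For a coin, it is instead uniform on $[-3,-2]\cup[2,3]$.
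- For $t>\tau(v)$, $(v_1,t)$ is a *relay* with parent $(v_1,t-1)$ and parent coupling $c_0$.
- For $1\le i<\Delta$, $(v_{i+1},\mathcal T)$ is a relay with parent $(v_i,\mathcal T)$ and parent coupling $c_i$.
- A relay with parent coupling $\chi$ has law ${\rm Sp}(p,[-\frac34\chi,-\frac14\chi])$. This is allowed because $p\le\chi/2$. The relay is *open* if its reward lies in that interval.
- In period $\mathcal T$, the edge $u_iv_j$ has coupling $\sigma_{uv}J_0p^{-i-j}$. Its absolute value is at most $c_\Delta$.
- All other couplings are zero, and all other rewards $h$ are uniform on $[-3,-2]$.

The absolute couplings at any ST node sum to less than 1. So from any state, an optimal decision is 0 where $h\le-2$ and 1 where $h\ge2$. Correcting a violation of this rule increases $Q_t$.

Next, an open relay almost surely copies its parent. To see this, it suffices that all effects other than its own reward and its parent coupling $\chi$ total at most $\chi/4$. For $(v_i,\mathcal T)$ they total at most $c_i+c_\Delta\le c_{i-1}/4$. For $(v_1,t)$ with $t<\mathcal T$, the only other effect is through $V_t$. It is at most $pc\le c/4$, because $(v_1,t+1)$ takes action 0 unless it is open.

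We may therefore restrict to policies that obey these rules. Openness of the temporal relays implements survival. Given period $m$, the edge $u_iv_j$ pays $\sigma_{uv}J_0x_m^{u_1}x_m^{v_1}$ in expectation.

The relays of $v$, with their parent couplings, pay $\mathbb I\{v\text{ is selected}\}$ times a quantity that depends only on rewards after period $\tau(v)$. Let $r_v$ be its mean, so that $0\le r_v\le\sum_{i\ge1}cp^i\le c$. The shift by $r_v$ cancels this payment, and what remains is the selection problem.

If $\Gamma$ is a path, take $\Delta=2$, keep only the nodes $v_1$, and attach both edges of $v$ to $v_1$. The proof is unchanged because $2c_2\le c/4$. ∎

### C.2. Amplifying interaction-at-a-distance

Fix a rational $\eta\in(0,1/100]$ and $N_0\in\{1,2\}$. Set $\eta_k=\eta2^{-k}$ and $\varepsilon_k=10\sum_{i<k}\eta_i\le20\eta$. Let $\pi_k$ be the largest integer power of 2 that is at most $\eta_k\omega(J_k)$, and define

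$$N_{k+1}=N_k^2,\qquad J_{k+1}=p^2\pi_kJ_k.\tag{5}$$

For $\sigma=\pm1$ we construct a gadget $\mathsf G_k^\sigma$ with $N_k$ *inputs* and $N_k$ *outputs*. Its other vertices belong to the last $k$ stages. Let $U_k^\sigma(X,Y)$ be its optimal expected payoff when the inputs $X$ and the outputs $Y$ are alive at the end of stage $m-k$.

The gadget $\mathsf G_0^\sigma$ is complete bipartite with all signs equal to $\sigma$. Thus $U^\sigma_0(X,Y)=\sigma J_0|X||Y|$.

To build $\mathsf G^\sigma_{k+1}$, take $N_k$ copies of $\mathsf G_k^+$, called *rows*, and $N_k$ copies of $\mathsf G_k^\sigma$, called *columns*. Identify output $j$ of row $i$ with input $i$ of column $j$, and call this vertex the *cell* $(i,j)$. The new inputs are the inputs of the rows, and the new outputs are the outputs of the columns. Inputs and outputs have degree $N_0$, and all other vertices have degree $2N_0$.

The cells belong to stage $m-k$ and are available with probability $\pi_k$. For a cell $w$, define its *net cost*

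$$s_w=-h_w-[U_k^+(\emptyset,\{w\})-U_k^+(\emptyset,\emptyset)]-[U_k^\sigma(\{w\},\emptyset)-U_k^\sigma(\emptyset,\emptyset)].$$

Write $\underline J=(1-\varepsilon_k)J_k$. Place $I_w$ so that $s_w$ is uniform on $[\underline J-\eta_kJ_k,\underline J]$ if $\sigma=1$, and on $[0,\eta_kJ_k]$ if $\sigma=-1$.

This choice is allowed. By concavity, $\pi_k\le\omega(\eta_kJ_k)$. Also, making one vertex alive changes a continuation value by at most $\Delta J_0$. All prize intervals used here and below therefore lie in $[-2\Delta J_0,2\Delta J_0]\subseteq[-\frac12,\frac12]$.

After the cells are chosen, the rows and columns share only vertices whose survival is exogenous. Hence

$$U^\sigma_{k+1}(X,Y)=\mathbb E\max_{Z\subseteq F}\Big[h(Z)+\sum_iU_k^+(\tilde X_i,Z_{i\cdot})+\sum_jU_k^\sigma(Z_{\cdot j},\tilde Y_j)\Big].\tag{6}$$

Here $F$ is the set of available cells, $\tilde X_i$ is the set of surviving inputs in row $i$, and $\tilde Y_j$ is the set of surviving outputs in column $j$.

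For an input $u\notin X$ and an output $v\notin Y$, write $\partial_{uv}U(X,Y)$ for the mixed difference obtained by adding $u$ and $v$.

**Lemma 9.** *Suppose that $N_i\omega(J_i)\le1$ for all $i<k$. Then, for all $u,v,X,Y$ as above,*

$$|\partial_{uv}U_k^\sigma(X,Y)|\le(1+\varepsilon_k)J_k,\qquad\sigma\,\partial_{uv}U^\sigma_k(\emptyset,\emptyset)\ge(1-\varepsilon_k)J_k.$$

*Proof.* Both bounds hold at $k=0$. For the step from $k$ to $k+1$, let $u$ be in row $i$ and $v$ in column $j$. Put $\mu=N_k\pi_k\le\eta_k$. Use the same randomness in the four evaluations of (6), and let $\Xi$ be the mixed difference of the maxima. It vanishes unless both $u$ and $v$ survive, which has probability $p^2$. Condition on their survival.

View $F$ as a random bipartite graph whose vertices are the rows and the columns. The maximum in (6) is a sum over the components of this graph. So $\Xi=0$ unless $i$ and $j$ are connected, an event we write as $i\leftrightarrow j$.

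Whether or not $v$ is alive, the effect of $u$ on the maximum lies between the least and greatest values of

$$U_k^+(\tilde X_i\cup\{u\},Z_{i\cdot})-U_k^+(\tilde X_i,Z_{i\cdot}),\qquad Z\subseteq F.$$

By induction, these values differ by at most $(1+\varepsilon_k)J_k\deg_F(i)$. Therefore

$$|\Xi|\le(1+\varepsilon_k)J_k\deg_F(i)\,\mathbb I\{i\leftrightarrow j\}.\tag{7}$$

There are at most $N_k^{2l}$ possible paths from $i$ to $j$ with $2l+1$ edges. Given that one of them is present, the expected degree of $i$ is at most $1+\mu$. Thus

$$\mathbb E[\deg_F(i)\mathbb I\{i\leftrightarrow j\}]\le(1+\mu)\sum_{l\ge0}\pi_k\mu^{2l}=\frac{\pi_k}{1-\mu}\le(1+2\eta_k)\pi_k.\tag{8}$$

Together with (5) and (7), this proves the first bound.

For the second bound, take $X=Y=\emptyset$. Consider the event that $w=(i,j)$ is available and no other cell in its row or column is available. It has probability at least $(1-2\eta_k)\pi_k$. On this event, $\Xi$ is the mixed difference of

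$$(x,y)\mapsto(J'x+\sigma J''y-s_w)_+,\qquad x,y\in\{0,1\},$$

where $J',J''\ge\underline J$ by induction. It equals $s_w$ if $\sigma=1$, and $-\min(J'',J'-s_w)$ if $\sigma=-1$. In both cases $\sigma\Xi\ge(1-\varepsilon_k-\eta_k)J_k$.

By (7) and (8), the complementary event contributes at most $4\eta_k(1+\varepsilon_k)\pi_kJ_k$ in absolute value. Since $\varepsilon_k\le\frac15$,

$$(1-2\eta_k)(1-\varepsilon_k-\eta_k)-4\eta_k(1+\varepsilon_k)\ge1-\varepsilon_{k+1}.$$

This completes the induction. ∎

**Lemma 10.** *If $\mathcal B(\omega)=\infty$ and $N_0=2$, then $N_K\omega(J_K)\ge1$ for some $K$.*

*Proof.* Suppose not, and let $S_k=N_kJ_k$. Then $S_k\le N_k\omega(J_k)<1$, so $J_k<1/N_k=2^{-2^k}$. By (5),

$$S_{k+1}\ge\tfrac12p^2\eta_kS_k^2\,g(J_k)\ge\tfrac12p^2\eta_kS_k^2\,g(2^{-2^k}).$$

Taking logarithms and iterating gives

$$2^{-k}\log S_k\ge\log S_0+\sum_{i<k}2^{-i-1}\Big[\log\frac{p^2\eta_i}2+\log g(2^{-2^i})\Big].$$

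The first terms in the brackets give a convergent series. The second terms give a series that diverges to $+\infty$. This contradicts $S_k<1$. ∎

When $\omega(\delta)=\delta^\theta$, (5) gives $\log\frac1{J_{k+1}}\le(1+\theta)\log\frac1{J_k}+\log\frac2{p^2\eta_k}$. For fixed $\Delta$ and $\eta$, it follows that

$$\log(1/J_k)=O_\theta\big((1+\theta)^k\log(1/c)\big).\tag{9}$$

Since $\log N_k=2^k\log2$ when $N_0=2$, the least $K$ in Lemma 10 is then $O_\theta(\log\log\frac1c)$.

### C.3. Proof of Proposition 6

Set $\lambda=\eta^{-2}$ and $\Delta=2D\lambda^2/\eta$. Take $p$ and $J_0$ from Lemma 8, let $N_0=2$, and let $K$ be the least index given by Lemma 10. Write $N=N_K$ and $J=J_K$. We use $m=K+1$ stages and put $\beta=\lambda^2J$.

**Construction.** A *group* consists of $N$ stage-1 vertices. Each variable gets $\lambda/\eta$ disjoint groups, whose vertices are available with probability $\eta/N$. Each coin gets one group, consisting of a coin vertex and $N-1$ vertices that are never available. We list that group $\lambda$ times.

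Write the quadratic part of $P$ as a sum of monomials with coefficients $\sigma=\pm1$, without cancellation. For each such monomial, join every listed group of its first factor to every listed group of its second factor by a new copy of $\mathsf G_K^\sigma$. The degree is at most $\Delta$, and there are $\Theta(n)$ vertices.

For each gadget define

$${\rm cr}(X,Y)=U(X,Y)-U(X,\emptyset)-U(\emptyset,Y)+U(\emptyset,\emptyset).$$

Lemma 9 applies because $K$ is minimal. It gives $|{\rm cr}(X,Y)|\le2J|X||Y|$, and $|{\rm cr}(X,Y)-\sigma J|\le20\eta J$ for singletons $X,Y$. The stage-1 objective has the form

$$Q_1=C_0+\sum_{S}\Theta_S+\sum_{\rm gadgets}{\rm cr}.$$

Here $C_0$ does not depend on the selection, and $S$ ranges over the groups of the variables. The term $\Theta_S$ depends only on the selection within $S$. It collects the prizes and the one-sided terms, and $\Theta_S(\emptyset)=0$.

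Let $l_i$ be the linear coefficient of $z_i$. For a vertex $w$ in a group $S$ of $z_i$, place $I_w$ so that $\Theta_S(\{w\})$ is uniform on $[\lambda Jl_i,\lambda Jl_i+\eta J]$. This is allowed because

$$\omega(\eta J)\ge\eta\,\omega(J)\ge\eta/N.$$

Lemma 8 now gives the network, and (i) holds by construction.

**Decoding.** Call a group of a variable *good* if exactly one of its vertices is available, and *crowded* if more than one is. Let $\lambda\nu_i$ be the number of good groups of $z_i$. Let $\bar z_i$ be the fraction of them whose available vertex is selected. If there are none, the decoder uses $\bar z_i=0$, although the estimates below hold for any value in $[0,1]$.

The number $f$ of available vertices in a group satisfies $\mathbb Ef=\eta$ and $\mathbb E[f\,\mathbb I\{f\ge2\}]\le\eta^2$. Consequently:

- $\mathbb E\nu_i\in[1-\eta,1]$ and ${\rm Var}\,\nu_i\le1/\lambda$, so $\mathbb E|\nu_i-1|\le2\eta$.
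- The groups of $z_i$ contain $\lambda$ available vertices in expectation. At most $\eta\lambda$ of these, in expectation, lie in crowded groups.

These counts are independent for different variables. For a coin, put $\nu=1$ and $\bar z=b$.

We compare $Q_1/\beta$ with $P(\bar z,b)$, uniformly over selections.

- The terms $\Theta_S$ of the good groups of $z_i$ contribute $l_i\bar z_i$, with error at most $|l_i||\nu_i-1|+\eta\nu_i$.
- For a monomial $\sigma z_iz_j$, the gadgets that meet no crowded group contribute $\sigma\bar z_i\bar z_j$. The error is at most $20\eta\nu_i\nu_j+|\nu_i\nu_j-1|$, which has mean at most $24\eta$.
- For the same monomial, the remaining cross terms have an absolute bound, independent of the selection, with mean at most $4\eta$.

The last two bounds also hold when one factor is a coin. Summing, we obtain for every legal selection

$$\Big|Q_1-C_0-\sum_{S\text{ crowded}}\Theta_S-\beta P(\bar z,b)\Big|\le\beta\,{\rm Err},\qquad\mathbb E\,{\rm Err}\le30D\eta n,\tag{10}$$

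where Err does not depend on the selection.

The planner can maximize each crowded $\Theta_S$ separately. At the same time, it can realize any Boolean $\bar z$ in (10) by selecting all or none of the good groups of each variable. Property (ii) follows from (10), Lemma 8 and the first term of (2).

A multilinear polynomial attains its maximum over $[0,1]^n$ at a Boolean point. So without coins, (10) places $\mathcal R^*-\beta\max P$ within $30\beta D\eta n$ of

$$\mathbb EC_0+\sum_S\mathbb E\big[\mathbb I\{S\text{ crowded}\}\max\Theta_S\big].$$

This is a sum of $O(n)$ constants from a finite list determined by $\omega,c,D,\eta$. The reduction stores that list to fixed precision. It also stores the finitely many network parameters. These are rational, since (6) integrates maxima of rational affine functions over rational boxes. This proves (iii). ∎

### C.4. Proof of Theorem 3

We use a standard fact [16], [13, Chapter 8]. There is $\alpha>0$ such that, for all large even $n$, some binary $\frac n2\times n$ matrix $\mathsf A$ has at most 8 ones per column and 16 per row, and satisfies

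$$|\mathsf Ae|\ge|e|\quad\text{whenever }|e|\le\alpha n.\tag{11}$$

The product is over $\mathbb F_2$, and $|\cdot|$ is Hamming weight. Indeed, in a random $(8,16)$-biregular graph, with positive probability every set $S$ of at most $\alpha n$ columns has at least $6|S|$ neighbors. It then has at least $4|S|$ unique neighbors.

Let $\nu=\min(\alpha/5,1/32)$. Let $P$ be the multilinear form of

$$P(z,y,b)=\sum_{i=1}^n(2b_i-1)z_i-\lceil1/\nu\rceil\sum_{r=1}^{n/2}\Big(\sum_i\mathsf A_{ri}z_i-2\sum_{k=1}^8y_{rk}\Big)^2.$$

It has $5n$ variables and is $D$-bounded for an absolute constant $D$. On Boolean points the penalty is at least $|\mathsf Az|/\nu$. It can be made zero when $\mathsf Az=0$.

The code $\ker\mathsf A$ has an information set $S$ with $|S|\ge n/2$. Choose the codeword with $z^S=b^S$. Each $i\in S$ contributes $\frac12$ in expectation, and each $i\notin S$ contributes 0. Hence $\mathbb E\max P\ge n/4$.

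**Claim.** *If changing one coin changes $O(n^{1/4})$ coordinates of a map $b\mapsto(z(b),y(b))$, then $\mathbb EP(z(b),y(b),b)\le n/8+o(n)$.*

*Proof.* If $\mathbb E|\mathsf Az(b)|\ge\nu n$, then $\mathbb EP\le0$. Otherwise, the bounded differences inequality gives $\mathbb P(|\mathsf Az(b)|>2\nu n)\le e^{-\Omega(\sqrt n)}$.

Let $b'$ be an independent copy of $b$. Let $b^{(j)}$ take its first $j$ bits from $b'$ and the rest from $b$. With probability $1-o(1)$, all $n+1$ of these vectors satisfy $|\mathsf Az(b^{(j)})|\le2\nu n$.

On this event, $e_j=z(b^{(j)})\oplus z(b)$ satisfies $|\mathsf Ae_j|\le4\nu n$. By (11), $|e_j|\notin(4\nu n,\alpha n]$. The sequence $|e_j|$ starts at 0 and moves in steps of $o(n)$, so $|e_n|\le4\nu n$. Finally, $\mathbb E\sum_i(2b_i-1)z_i(b')=0$ by independence. Hence $\mathbb EP\le4\nu n+o(n)$. ∎

For (a), apply Proposition 6 to $P$, and take an $L$-local algorithm with $L\le\frac14\log_2|V|$. Round its decoding using independent uniform thresholds. This preserves $\mathbb EP$ by multilinearity. Fix the thresholds, the seed, and all reward randomness other than the coins.

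A coin affects at most $3\cdot2^L=O(n^{1/4})$ first-period decisions. The Claim therefore applies, uniformly in what we fixed. Proposition 6(ii) gives

$$\mathcal R^*-\mathcal R({\rm Alg})\ge\beta\big(n/8-o(n)-300D\eta n\big).$$

For a small absolute constant $\eta$ and all large $n$, this is at least $\beta n/16$. Since $|V|=\Theta(n)$ and $\mathcal T$ is fixed, (a) follows.

For (b), Max-Cut is APX-hard on cubic graphs [1]. So for some absolute $a>0$, it is NP-hard to compute the maximum cut of an $n$-vertex cubic graph within $an$. Apply Proposition 6(iii) to the 9-bounded polynomial $\sum_{ij\in E}(z_i+z_j-2z_iz_j)$, with $31D\eta\le a/2$. An estimate of $\mathcal R^*$ within $\beta an/2$ then solves this NP-hard problem.

Using common values of $D$ and $\eta$ in both parts gives the same horizon $\mathcal T=K+2$. Its order for Hölder moduli was found after (9). ∎

### C.5. Proof of Theorem 5(b)

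Take $N_0=1$, $\Delta=2$ and $\eta=1/100$. Lemma 9 applies at every level $K$, and $\mathsf G_K^+$ is a path with $2^K$ edges. Its input and output have mixed difference at least $0.8J_K$.

Make the input a coin. Make the output a stage-1 vertex that is available with probability $0.2J_K$. Place its prize interval so that, when the coin is 0, the net gain from selecting it is uniform on $[-0.5J_K,-0.3J_K]$. When the coin is 1, the gain is at least $0.3J_K$.

If $L<2^K$, the first decision at the output is independent of the coin. By (2), the loss is at least $0.2J_K\cdot\frac12\cdot0.3J_K$. Here $|V|=2^K+1$ and $\mathcal T=K+2$. By (9), the loss per node and period is therefore at least $\exp(-a(1+\theta)^K)$ for some $a=a(\theta,c)$.

Take the largest $K$ for which this quantity exceeds $\epsilon$. Every $\epsilon$-approximation then needs

$$L\ge2^K=\big((1+\theta)^K\big)^{1/\gamma}\ge\Big(\frac{\log(1/\epsilon)}{2a}\Big)^{1/\gamma}.\qquad∎$$

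## Appendix D. Proof details for the upper bounds

### D.1. Proof of Lemma 7

By continuity we may assume that all capacities are positive. Let $x(s)=x[H+sA]$ and $y(s)=x[H+\Psi+sA]$. Differentiating the two piecewise linear maxima in $s$ shows that the mixed difference in (4) equals

$$\int_0^1[A(y(s))-A(x(s))]\,ds.\tag{12}$$

Fix a set $D\subseteq V$ containing $u$, and vectors $\alpha,\beta\in\mathcal A^D$ that differ in every coordinate. For each $D$ there are at most $q^{2|D|}$ such pairs. Let $\mathcal E_s$ be the event that $x(s)^D=\alpha$, $y(s)^D=\beta$, and $x(s)=y(s)$ outside $D$.

Condition on the rewards outside $D$. On $\mathcal E_s$, the common part of $x(s)$ and $y(s)$ is the optimal completion of $\alpha$. This completion is now fixed, since it depends neither on $s$ nor on the rewards in $D$. For $S\subseteq D$, let $x_S$ equal $\beta$ on $S$, $\alpha$ on $D\setminus S$, and this completion elsewhere. Put

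$$h_v=\Phi^v(\beta^v)-\Phi^v(\alpha^v),\qquad\lambda=s\,[A(\beta^u)-A(\alpha^u)],\qquad\xi=h+\lambda\mathbf 1_u.$$

**Cut constraints.** On $\mathcal E_s$, optimality of $x_\emptyset$ and of $x_D$ gives, for every $S\subseteq D$,

$$(H+\Psi)(x_{D\setminus S})-(H+\Psi)(x_D)\ \le\ \xi(S)\ \le\ H(x_\emptyset)-H(x_S).\tag{13}$$

The gap between the two bounds is

$$[H(x_D)-H(x_{D\setminus S})-H(x_S)+H(x_\emptyset)]+[\Psi(x_D)-\Psi(x_{D\setminus S})].$$

By telescoping, it is at most ${\rm cut}(S)=\sum_{v\in S}\big(J_{*v}+\sum_{y\in D\setminus S}J_{vy}\big)$.

If (13) has no solution, then $\mathcal E_s$ is impossible. Otherwise fix one solution $\xi^0$. Every solution satisfies $|(\xi-\xi^0)(S)|\le{\rm cut}(S)$ for all $S\subseteq D$.

**Spanning trees.** Gale's theorem [4] states that a vector of demands with total zero can be met by a flow within the capacities if and only if no set demands more than the capacity of its cut. Apply it on $D\cup\{*\}$, letting the root balance the total. It gives

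$$\xi-\xi^0\in\sum_{e}[-J_e,J_e]\,n_e,\qquad n_{vy}=\mathbf 1_v-\mathbf 1_y,\quad n_{*v}=\mathbf 1_v.$$

Shephard's theorem [14] states that a full-dimensional Minkowski sum of segments is a union of translates of the parallelotopes generated by its bases, with one translate for each basis. Here the bases are the spanning trees $T$ of $D\cup\{*\}$.

Root such a tree at $*$. Let $D_v$ be the subtree at $v$, and let $e_v$ be the edge from $v$ to its parent. Only $e_v$ leaves $D_v$, so membership in the translate for $T$ implies

$$\xi(D_v)\in I_v\quad\text{for all }v\in D,\tag{14}$$

where the $I_v$ are fixed intervals of length $2J_{e_v}$.

For $\lambda=0$, reveal the $h_v$ from the leaves upward. Each is confined to an interval determined by the earlier ones. So (14) has probability at most $\prod_{e\in T}\omega(2J_e)\le\prod_{e\in T}2\omega(J_e)$. Summing over $D,\alpha,\beta,T$ proves the bound by $\Pi_u$.

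**The marked edge.** To bound (12), we integrate the probability of (14) over $\lambda$ in an interval $I_0$ of length at most $a$. Let $*,v_1,\dots,v_k=u$ be the path in $T$, and let $e_{v_i}$ be the marked edge. By Fubini's theorem, we may replace $\lambda$ by the variable $\mu=\lambda+h(D_{v_i})$, which must lie in $I_{v_i}$. For fixed $\mu$, the remaining constraints are

$$\begin{aligned}h(D_v)&\in I_v&&\text{for }v\text{ off the path},\\h(D_{v_j}\setminus D_{v_i})&\in I_{v_j}-\mu&&\text{for }j<i,\\h(D_{v_i}\setminus D_{v_j})&\in\mu-I_{v_j}&&\text{for }j>i,\\h(D_{v_i})&\in\mu-I_0.\end{aligned}$$

Delete the marked edge, and root the detached component at $u$. The sets above are exactly the subtrees of this forest at the nodes of $D$. Revealing from the leaves upward bounds the probability by $\omega(a)\prod_{e\ne e(T)}\omega(2J_e)$. Integrating over $\mu$ contributes $2J_{e(T)}$. Summing over $D,\alpha,\beta,T$ proves (4). ∎

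### D.2. Choosing the weights

We may assume that $G$ is connected, since components can be treated separately. Let $n(r)$ bound the size of every ball of radius $r$, and put $\zeta=1/(16q^2)$. We need functions $W,\widetilde W:\{1,2,\dots\}\to[1,\infty)$, with $W$ nondecreasing, and positive numbers $\delta_r$ and $M$, such that:

- **(W1)** $W(r+r')\le W(r)\widetilde W(r')$ whenever $r'\le r$.
- **(W2)** $g(\delta_r)\widetilde W(r)\le\zeta W(r)$ for all $r$, and $\sum_rn(r)\delta_rW(r)\le1$.
- **(W3)** $\widetilde W(r)\ge e^{Mr^\gamma}$, where $0<\gamma\le1$.

**Weights for Theorem 4.** Take $n(r)=2d^r$, $\gamma=1$ and $\delta_r=e^{-4Mr}$. For real $r\ge1$, put

$$\psi(r)=\log\frac{g(e^{-4Mr})}\zeta,\qquad\phi(r)=Mr+r\int_r^\infty\frac{\psi(s)}{s^2}\,ds.$$

Since $\mathcal B(\omega)<\infty$, we can choose $M\ge\log(4d)$ so large that

$$\int_1^\infty\frac{\psi(s)}{s^2}ds=4M\int_{4M}^\infty\frac{\log g(e^{-s})}{s^2}ds+\log\frac1\zeta\le M.$$

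Then $Mr\le\phi(r)\le2Mr$. Because $\psi$ is nondecreasing,

$$\phi'(r)=\frac{\phi(r)-\psi(r)}r=M+\int_r^\infty\frac{\psi(s)-\psi(r)}{s^2}\,ds$$

is nonincreasing and at least $M$.

Set $W=e^\phi$ and $\widetilde W(r)=e^{\phi(r)-\psi(r)}=e^{r\phi'(r)}$. Property (W1) follows from $\phi(r+r')-\phi(r)\le r'\phi'(r')$. Property (W3) and the first part of (W2) are immediate. The sum in (W2) is at most $\sum_{r\ge1}2d^re^{-2Mr}\le1$.

**Weights for Theorem 5(a).** Take $n(r)=(1+r)^\kappa$ and $b=(\kappa+2)/\theta$. For a large constant $K$, put

$$W(r)=Kr^be^{r^\gamma},\qquad\widetilde W(r)=\frac{W(2r)}{W(r)}=2^be^{\theta r^\gamma},\qquad\delta_r=\frac1{2r^2n(r)W(r)}.$$

Here we used $2^\gamma=1+\theta$. Concavity of $\log W$ gives (W1), and (W3) holds with $M=\theta$. The sum in (W2) is $\sum_r1/(2r^2)<1$. Finally,

$$\frac{g(\delta_r)\widetilde W(r)}{W(r)}=\big(2r^2n(r)\big)^{1-\theta}\,2^bK^{-\theta}r^{-\kappa-2},$$

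which is at most $\zeta$ for all $r$ when $K$ is large.

**Lemma 11.** *Fix $z\in V$ and an integer $k\ge1$. Define lengths $\ell(v,y)={\rm dist}(v,y)$ and $\ell(*,y)={\rm dist}(z,y)+k$. Suppose that*

$$\sum_{y\in V\setminus\{v\}}J_{vy}W(\ell(v,y))\le1\quad\text{for all }v\in V\cup\{*\}.\tag{15}$$

*In Lemma 7, mark a longest edge of each path. Then*

$$\sum_u\Sigma_uW(\ell(*,u))\le32q^2,\qquad\Pi_u\le2e^{-M\ell(*,u)^\gamma}.$$

*Proof.* For all $J\ge0$ and $\delta>0$ we have $\omega(J)\le g(\delta)(J+\delta)$. So (W2) and (15) give

$$\sum_y2q^2\omega(J_{vy})\widetilde W(\ell(v,y))\le2q^2\cdot2\zeta=\tfrac14.\tag{16}$$

Give each edge weight $2q^2\omega(J_e)$. The trees rooted at a given vertex, with all other vertices in $V$, have total weight at most 2. This follows by induction on the depth, since (16) gives $\prod_y(1+2\cdot2q^2\omega(J_{vy}))\le e^{1/2}<2$.

Split each $T$ into its path from $*$ to $u$, with edge lengths $r_1,\dots,r_j$, and the $j+1$ trees hanging from that path. The hanging trees contribute at most $2^{j+1}$. If $r_i$ is the longest length, the triangle inequality and repeated use of (W1) give

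$$W(\ell(*,u))\le W(r_i)\prod_{l\ne i}\widetilde W(r_l).$$

Sum over the path one vertex at a time, using (15) for the marked edge and (16) for the others. This gives

$$\sum_u\Sigma_uW(\ell(*,u))\le\sum_{j\ge1}j\,2^{j+1}\cdot2q^2\cdot4^{-(j-1)}=32q^2.$$

By (W3) and subadditivity of $r^\gamma$, we also have $e^{M\ell(*,u)^\gamma}\le\prod_l\widetilde W(r_l)$. Hence $e^{M\ell(*,u)^\gamma}\Pi_u\le\sum_{j\ge1}2^{j+1}4^{-j}=2$. ∎

### D.3. Bounding the locality loss

Choose $c_0>0$ so that every $c\le c_0$ satisfies

$$4dc\,W(2)\le\tfrac12,\qquad32q^2\,\omega(4c)\,\widetilde W(1)\le\tfrac12.\tag{17}$$

For Theorem 5(a), take $d=2^\kappa$. The statements below apply to the given network and to every network obtained from it by setting some interactions to zero. We always apply Lemma 7 conditionally on the original $\Phi_t^{\rm inter}$.

Write (1) as $V_{t-1}(x)=\mathbb E\,{\rm Opt}(H_x)$. Here $H_x$ is $V_t$ plus the period-$t$ interactions, given the previous decision $x$. Changing $x^u$ adds to $H_x$ a function of coordinate $u$ whose oscillation is at most $4c$.

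**Lemma 12.** *For all $t$ and $z$, $\ \sum_{u\ne z}\|\partial_{uz}V_t\|\,W({\rm dist}(u,z))\le\frac12$.*

*Proof.* This holds at $t=\mathcal T$. Assume it at $t$. The capacities

$$J_{vy}=\|\partial_{vy}V_t\|+4c\,\mathbb I\{vy\in E\}\tag{18}$$

are valid for every $H_x$. By (17), they satisfy (15) at every $v\in V$.

Let $\Psi$ and $A$ be the functions added by changing $x^z$ and $x^u$, respectively. Take $k=1$, $J_{*z}=4c$, and all other root capacities zero. Then (15) also holds at the root. These capacities do not depend on $x$ or on the changes made. So Lemma 7 gives $\|\partial_{uz}V_{t-1}\|\le\omega(4c)\Sigma_u$. Lemma 11 and (17) complete the induction. ∎

Say that an interaction is *located at* $(z,\tau)$ if it is a period-$\tau$ spatial interaction incident to $z$, or if it is $\Phi^z_{\tau,\tau+1}$.

**Lemma 13.** *Fix $x_{t-1}$. Setting to zero one interaction located at $(z,\tau)$, where $\tau\ge t$, changes the optimal decision at $(v,t)$ with probability at most $2\exp\big(-M({\rm dist}(v,z)+\tau-t+1)^\gamma\big)$.*

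*Proof.* For $s\le\tau$, let $\Psi_s$ be the difference between the period-$s$ objectives of the two networks, given the same previous decision. We claim that there are deterministic bounds $b^s_u\ge\|\partial_u\Psi_s\|$ with

$$\sum_ub_u^s\,W({\rm dist}(u,z)+\tau-s+1)\le1.\tag{19}$$

First take $s=\tau$. For a spatial interaction, $\Psi_\tau$ is that interaction, and the sum is at most $4cW(2)$. For a temporal interaction,

$$\Psi_\tau(x)=\mathbb E\big[{\rm Opt}(H'_x+\Phi^z_{\tau,\tau+1}(x^z,\cdot))-{\rm Opt}(H'_x)\big],$$

where $H'_x$ belongs to period $\tau+1$ of the modified network. The term $u=z$ in (19) is at most $2cW(1)\le\frac12$. The other terms sum to at most $32q^2\omega(4c)\le\frac12$, exactly as in Lemma 12.

Now suppose that (19) holds at $s$. We have $\Psi_{s-1}(x)=\mathbb E[{\rm Opt}(H'_x+\Psi_s)-{\rm Opt}(H'_x)]$, where $H'_x$ now belongs to period $s$. Apply Lemmas 7 and 11 with the capacities (18) of the modified network, $J_{*u}=b_u^s$ and $k=\tau-s+1$. We can take $b^{s-1}_u=\omega(4c)\Sigma_u$. Since $W(r+1)\le W(r)\widetilde W(1)$, (17) gives (19) at $s-1$.

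Finally, apply the bound by $\Pi_v$ at $s=t$. ∎

### D.4. Bounding the total loss

*Proof of Theorems 4 and 5(a).* Fix $(v,t)$ and condition on ${\rm Alg}_{t-1}$, which is independent of $\Phi_t$. Set the following interactions to zero, one at a time:

- the spatial interactions leaving $B(v,L)$ in periods $t,\dots,\min(t+L,\mathcal T)$;
- the temporal interactions in $B(v,L)$ between periods $t+L$ and $t+L+1$, if both periods exist.

The period-$t$ objective now splits into the objective of Algorithm 1 and a function of the coordinates outside the ball. So its optimal decision at $v$ is ${\rm Alg}^v_t$.

Each removed interaction is located at some $(z,\tau)$ with $r={\rm dist}(v,z)+\tau-t\ge L$. For each $r$ there are at most $(d+1)n(r)$ of them. By Lemma 13, ${\rm Alg}_t^v$ differs from coordinate $v$ of the maximizer of $Q_t$ with probability at most

$$p_L=\sum_{r\ge L}2(d+1)\,n(r)\,e^{-M(r+1)^\gamma}.$$

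Since $\|\partial_vQ_t\|\le C$, identity (2) gives $\mathcal R^*-\mathcal R({\rm Alg})\le Cp_L|V|\mathcal T$.

For Theorem 4, we have $n(r)=2d^r$, $\gamma=1$ and $e^M\ge4d$. Thus $p_L\le2\cdot4^{-L}\le2^{-L}$ for $L\ge1$, and $L=\lceil\log_2(C/\epsilon)\rceil$ suffices.

For Theorem 5(a), we have $n(r)=(1+r)^\kappa$ and $M=\theta$. Thus $p_L=O_{\theta,\kappa}(e^{-\theta L^\gamma/2})$, which gives the stated radius. ∎
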